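\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\bf Proof \/}}{\hfill $\Box$\vskip 0.1in}

\newcommand{\Exp}{\mathbb{E}\,}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\begin{frontmatter}

\title{A Level-Crossing Proof of Non-Stabilizability\\
for the Critical Exponential Push-Pull Network\\ and Generalizations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the push-pull network two servers process two job streams in opposite directions, and either server may start a new job instead of serving a waiting one. Suppose that processing times are exponential, with equal rates along each stream (critical). Nazarathy, Rojas-Nandayapa and Salisbury (2012) showed by martingale stopping that no non-idling policy based on the queue lengths makes this network positive recurrent. We derive their theorem in a few lines from the balance equations, by equating the flows up and down across each level of a linear function and integrating over the levels. The same argument gives their general criterion, and gives their results on critical even rings and two-server re-entrant lines without matrix computations. A variant covers these networks with positive, non-constant processing times of finite mean, under preemptive-resume service and the same policies.
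\end{abstract}

\end{frontmatter}

\section{Introduction}

A basic question about a controlled queueing network is whether some policy keeps its queues stable; see \cite{Bramson} and \cite{Meyn} for the general theory. When the servers have an unlimited supply of new jobs, one can ask for stability with no idle time at all.

The push-pull network of Kopzon and Weiss \cite{KW} is a small model in which this is sometimes possible. It is studied further in \cite{KNW} and \cite{NW}, and larger networks of the same kind are treated in \cite{Guo}.

There are two servers and two streams. Server $i$ can {\em push}, creating a job of stream $i$ at rate $\lambda_i>0$ and placing it in queue $i$. The other server can {\em pull} a job from that queue at rate $\mu_i>0$, after which the job leaves. Processing times are independent and exponential, and preemption is allowed. The state is the pair of queue lengths $x=(x_1,x_2)\in\mathbb{Z}_+^2$, and the possible moves are:
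\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & push & pull \\
\hline
Server 1 & $x_1\to x_1+1$ at rate $\lambda_1$ & $x_2\to x_2-1$ at rate $\mu_2$\\
Server 2 & $x_2\to x_2+1$ at rate $\lambda_2$ & $x_1\to x_1-1$ at rate $\mu_1$\\
\hline
\end{tabular}
\end{center}
A {\em non-idling policy} assigns one of the two operations to each server as a function of the state, and never pulls from an empty queue. Each such policy defines a Markov jump process. We use the notion of stability of \cite{NRS}.

\begin{definition}
A network is {\bf stabilizable} if, under some non-idling policy, its Markov process has a positive recurrent class that is reached with probability one. If there is no such policy, the network is {\bf non-stabilizable}.
\end{definition}

The push-pull network is stabilizable when $\lambda_i<\mu_i$ for both $i$, and also when $\lambda_i>\mu_i$ for both $i$ \cite{KNW}. For the {\em critical} case,
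\[
\lambda_1=\mu_1,\qquad \lambda_2=\mu_2,
\]
non-stabilizability was conjectured in \cite{KNW} and proved by Nazarathy, Rojas-Nandayapa and Salisbury \cite{NRS}. Theirs is the only earlier proof we know of. It transfers positive recurrence to the embedded chain and checks that a linear function of that chain is a martingale with bounded increments. It then takes two states at which the function differs, uses the finiteness of the mean passage time between them, and applies the optional stopping theorem.

Our main contribution is a more elementary proof. We keep the linear function of \cite{NRS} and replace the rest of the argument by a single integration of the balance equations. The only result quoted is that a positive recurrent class carries a stationary distribution. This is the textbook theorem that \cite{NRS} cites for its first step.

The tools are classical. Balance of flow across a cut is \cite[Lemma~1.4]{Kelly}, and equating the rates of up- and down-crossings is the method of Brill and Posner \cite{BP}. Related drift criteria for non-ergodicity, which use generating functions and a passage to the limit, are due to Kaplan \cite{Kaplan} and to Sennott, Humblet and Tweedie \cite{SHT}.

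A second contribution is a short treatment of the other theorems of \cite{NRS}: the general criterion, the even ring and the re-entrant lines. By looking at one server at a time we avoid computing the drift matrices of these networks. Finally, \cite{NRS} conjectures that its results extend to general processing times. We prove this for the three networks, assuming positive, non-constant durations of finite mean, preemptive-resume service, and policies that depend only on the queue lengths.

Section~2 contains the proof for the push-pull network. Section~3 contains the generalizations, and Section~4 has some closing comments.

\section{The Critical Push-Pull has No Stationary Distribution}

Fix a policy and write $q(x,y)$ for the rate of jumps from $x$ to $y$, with $q(x,x)=0$. A recurrent class is closed, and an irreducible positive recurrent jump process has a probability distribution solving its balance equations \cite[Theorem~3.5.3]{Norris}. So if there is a positive recurrent class, there is a probability distribution $\pi$, vanishing outside the class, such that
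\begin{equation}
\label{eq:balance}
\pi(x)\sum_y q(x,y)=\sum_y \pi(y)\,q(y,x)\qquad\text{for all }x.
\end{equation}
Sum this over $x$ in a set $A$ and cancel the flow from $A$ to $A$, which is finite because the total rate out of a state is bounded. What remains is
\begin{equation}
\label{eq:cut}
\sum_{x\in A,\ y\notin A}\pi(x)\,q(x,y)=\sum_{x\notin A,\ y\in A}\pi(x)\,q(x,y).
\end{equation}

\begin{theorem}
\label{thm:main}
With exponential processing times, the critical push-pull network has no positive recurrent class under any non-idling policy. In particular, it is non-stabilizable.
\end{theorem}

\begin{proof}
Let $w(x)=x_1/\lambda_1-x_2/\lambda_2$. By the table, in state $x$ server~1 raises $w$ by some $a_x>0$ at rate $1/a_x$, and server~2 lowers $w$ by some $b_x>0$ at rate $1/b_x$. Suppose there is a positive recurrent class. For every real $c$, equation \eqref{eq:cut} with $A=\{w\le c\}$ reads
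\begin{equation}
\label{eq:level}
\sum_x \pi(x)\,\frac{\ind{w(x)\le c<w(x)+a_x}}{a_x}
=\sum_x \pi(x)\,\frac{\ind{w(x)-b_x\le c<w(x)}}{b_x}.
\end{equation}
Each fraction is a probability density in $c$, lying above $w(x)$ on the left side and below $w(x)$ on the right side. Integrating over $c<\ell$ therefore gives at most $\pi\{w<\ell\}$ on the left and at least $\pi\{w\le \ell\}$ on the right. Hence $\pi\{w=\ell\}=0$ for every $\ell$. So every state has probability zero, a contradiction.
\end{proof}

In words, let $X$ have law $\pi$ and let $R$ be independent and uniform on $(0,1)$. Then \eqref{eq:level} says that $w(X)+Ra_X$ and $w(X)-Rb_X$ have the same law, although the first is always the larger.

The function $w$ is the case $M=2$ of \cite[Lemma~3.4]{NRS}. It is proportional to $\lambda_2x_1-\lambda_1x_2$; in Section~2 of that preprint the two coefficients are interchanged.

\section{Generalizations}

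The proof used only that the upward and downward drifts of $w$ are equal in each state. The next lemma records this. Its statement is a form of the familiar fact that a stationary martingale is constant.

We treat discrete time as well, with $q(x,y)$ denoting transition probabilities. A positive recurrent class again yields \eqref{eq:balance}, by \cite[Theorem~1.7.7]{Norris}, and hence \eqref{eq:cut}.

\begin{lemma}
\label{lem:general}
Let $q$ be the transition rates, or the transition probabilities, of a Markov chain on a countable set, with $\sup_x\sum_y q(x,y)<\infty$. Suppose that a real function $w$ satisfies
\begin{equation}
\label{eq:r}
\sum_y q(x,y)\big(w(y)-w(x)\big)^+=\sum_y q(x,y)\big(w(x)-w(y)\big)^+=:r(x)
\end{equation}
for all $x$, where $r$ is bounded and strictly positive. Then the chain has no positive recurrent class.
\end{lemma}

\begin{proof}
Otherwise \eqref{eq:cut} gives, for every $c$,
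\[
\sum_{x,y}\pi(x)q(x,y)\ind{w(x)\le c<w(y)}
=\sum_{x,y}\pi(x)q(x,y)\ind{w(y)\le c<w(x)}.
\]
Integrating over $c<\ell$ as before, we get
\[
\sum_{x:\,w(x)<\ell}\pi(x)r(x)\ \ge \sum_{x:\,w(x)\le \ell}\pi(x)r(x).
\]
Both sums are finite and $r>0$, so $\pi\{w=\ell\}=0$ for every $\ell$, which is impossible.
\end{proof}

A {\em homogeneous controlled queueing network} \cite{NRS} is a controlled discrete time chain on $\mathbb{Z}_+^M$ with finitely many actions. Each action produces an increment of the form $\pm\mathbf{e}_i$ or $\mathbf{e}_i-\mathbf{e}_j$, where the $\mathbf{e}_i$ are the unit vectors, and the law of this increment does not depend on the state. A policy selects an available action in each state. The matrix $\mathbf{D}$ has one row for each action, equal to its mean increment. The following is \cite[Theorem~3.1]{NRS}; the condition $\mathrm{rank}(\mathbf{D})<M$ stated there is implied by the hypothesis.

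\begin{theorem}
Suppose that $\mathbf{D}\boldsymbol\alpha=\mathbf{0}$ has a solution such that, in every state $x$, every available action changes $\boldsymbol\alpha'x$ with positive probability. Then the homogeneous controlled queueing network is non-stabilizable.
\end{theorem}

\begin{proof}
Fix a policy and take $w(x)=\boldsymbol\alpha'x$. The two sums in \eqref{eq:r} differ by an entry of $\mathbf{D}\boldsymbol\alpha$, so they are equal. By hypothesis they are not both zero. They depend only on the action, so they are bounded. Apply Lemma~\ref{lem:general}.
\end{proof}

For specific networks it is quicker to look at single operations than at actions, which specify an operation for every server. Give half of the servers the sign $+1$ and half the sign $-1$. For an operation $o$, let $\varepsilon_o$ be the sign of its server and $m_o$ its mean duration. We seek a function $w$ of the queue lengths such that
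\begin{equation}
\label{eq:signed}
\text{each completion of operation $o$ changes $w$ by $\varepsilon_o m_o$.}
\end{equation}
With exponential durations, $o$ runs at rate $1/m_o$. So each busy server contributes exactly $1$ to one side of \eqref{eq:r}, according to its sign. If all servers are busy, Lemma~\ref{lem:general} applies with $r$ equal to half the number of servers. The functions used below are, up to sign, those of \cite{NRS}.

\subsection{Even Rings of Push-Pull Servers}

The ring has $M$ servers and $M$ queues, indexed modulo $M$. Server $i$ either pushes into queue $i$ at rate $\lambda_i$ or pulls from queue $i-1$ at rate $\mu_{i-1}$. The ring is {\em critical} if $\lambda_i=\mu_i$ for all $i$. The following is \cite[Theorem~3.3]{NRS}.

\begin{theorem}
\label{thm:ring}
With exponential processing times and $M$ even, the critical ring is non-stabilizable.
\end{theorem}

\begin{proof}
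Give server $i$ the sign $(-1)^i$, which is well defined modulo $M$ because $M$ is even. Let $w(x)=\sum_i(-1)^i x_i/\lambda_i$. A push by server $i$ changes $w$ by $(-1)^i/\lambda_i$, and a pull changes it by $(-1)^i/\lambda_{i-1}=(-1)^i/\mu_{i-1}$. This is \eqref{eq:signed}.
\end{proof}

The rank formula of \cite[Lemma~3.4]{NRS} is not needed, but it follows just as quickly. If $\boldsymbol\alpha'x$ has zero drift under all actions of a critical ring, then switching server $i$ alone shows that $\lambda_i\alpha_i=-\lambda_{i-1}\alpha_{i-1}$. Going round the ring, $\boldsymbol\alpha=\mathbf{0}$ for odd $M$, while $\boldsymbol\alpha'x$ is a multiple of $w(x)$ for even $M$. So $\mathbf{D}$ has rank $M$ or $M-1$ respectively.

\subsection{Two Servers with Re-entrant Lines}

Now there are two servers and finitely many streams. A job of stream $i$ passes through operations $(i,0),\dots,(i,n_i)$ in order, where $n_i\ge1$. Operation $(i,j)$ has rate $\mu_{i,j}>0$ and belongs to a fixed server. For $j\ge1$ it serves a queue of length $x_{i,j}$, while $(i,0)$ draws on an unlimited supply. Put $\varepsilon_{i,j}=+1$ for operations of server~1 and $\varepsilon_{i,j}=-1$ for those of server~2. The network is {\em critical} if each job needs the same mean work from the two servers:
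\[
\sum_{j=0}^{n_i}\frac{\varepsilon_{i,j}}{\mu_{i,j}}=0\qquad\text{for every }i.
\]
The following is \cite[Theorem~3.5]{NRS}.

\begin{theorem}
\label{thm:lines}
With exponential processing times, a critical network of re-entrant lines on two servers is non-stabilizable: no policy has a positive recurrent class on which both servers are always busy.
\end{theorem}

\begin{proof}
Give each job a weight that starts at $0$ and changes by $\varepsilon_{i,j}/\mu_{i,j}$ when the job completes operation $(i,j)$. The total weight of the jobs in the network is
\[
w(x)=\sum_i\sum_{j=1}^{n_i}x_{i,j}\sum_{k=0}^{j-1}\frac{\varepsilon_{i,k}}{\mu_{i,k}}.
\]
Jobs enter with weight $0$ and, by criticality, leave with weight $0$. So \eqref{eq:signed} holds, and Lemma~\ref{lem:general} applies on any closed class on which both servers are busy.
\end{proof}

\subsection{General Processing Times}

Let the durations of the operations now form independent i.i.d.\ sequences of strictly positive random variables with finite means $m_o$. Criticality is defined as before, in terms of the rates $1/m_o$. Each operation handles one job at a time, and interrupted work is resumed where it stopped. Policies are still functions of the queue lengths.

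The Markov state is $(X(t),U(t))$, where $X$ lists the queue lengths and $U_o$ is the work remaining until the next completion of $o$. Thus $U_o$ decreases at unit speed while $o$ is performed and is constant otherwise. When it reaches $0$, the job moves on and $U_o$ is reset to a fresh duration.

The proof below corrects $w$ by the residual times so that its jumps have mean zero. This is a standard device; see for example \cite{BDM}. Since the corrected function may have no atoms, we integrate over the levels against a strictly increasing weight.

\begin{theorem}
\label{thm:GI}
Consider a critical network of Theorem~\ref{thm:main}, \ref{thm:ring} or \ref{thm:lines}, with durations, service and policy as just described. If no operation has an almost surely constant duration, then $(X,U)$ has no stationary version in which all servers are always busy.
\end{theorem}

\begin{proof}
Suppose there is such a version. Take $w$ satisfying \eqref{eq:signed} and put
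\[
W(t)=w(X(t))-\sum_o\varepsilon_oU_o(t).
\]
Between completions $W$ is constant, since the signs of the servers sum to zero. A completion of $o$ changes $W$ by $\varepsilon_o(m_o-V)$, where $V$ is the fresh duration.

Let $T_0=0$ and let $T_1<T_2<\cdots$ be the completion epochs. Put $Z_n=W(T_n)$ and $\xi_n=Z_n-Z_{n-1}$. The history up to $T_{n-1}$ determines $T_n$ and the operations that finish then. Given this history, $\xi_n$ is a non-empty sum of independent terms $\varepsilon_o(m_o-V)$. So conditionally it has mean zero, has absolute mean at most $2\sum_om_o$, and is not almost surely zero.

Choose $t$ with $\Prob(T_1\le t)>0$ and let $N$ be the number of epochs in $(0,t]$. Each operation contributes at most one plus the renewal count of its fresh durations in $[0,t]$, so $\Exp N<\infty$. The event $\{n\le N\}$ is determined at time $T_{n-1}$, so
\begin{equation}
\label{eq:centred}
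\Exp\sum_{n=1}^N|\xi_n|<\infty,\qquad \Exp\sum_{n=1}^N\xi_n\arctan Z_{n-1}=0.
\end{equation}
Since $Z_N=W(t)$ has the law of $Z_0$, the up- and down-crossings of each level $c$ balance:
\[
\Exp\sum_{n=1}^N\big(\ind{Z_n>c}-\ind{Z_{n-1}>c}\big)=0.
\]
Multiply by $\arctan c$ and integrate over $c$; the first part of \eqref{eq:centred} justifies Fubini's theorem. Subtracting the second part gives
\[
\Exp\sum_{n=1}^N\int_{Z_{n-1}}^{Z_n}\big(\arctan c-\arctan Z_{n-1}\big)\,dc=0.
\]
Each of these oriented integrals is non-negative, and is positive if $\xi_n\ne0$. But $\Prob(N\ge1,\ \xi_1\neq0)>0$, a contradiction.
\end{proof}

\section{Closing Comments}

All three networks fail to be stable for the same reason. Half of the servers move $w$ up and half move it down, each at unit mean speed. A policy can choose the sizes of the steps, but not that speed.

Lemma~\ref{lem:general} allows any countable state space. In the exponential case it therefore also covers policies that randomize, or update a countable memory, at completion epochs. One adds the current action and the memory to the state, which leaves \eqref{eq:r} unchanged.

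Some assumption of randomness is needed in Theorem~\ref{thm:GI}. Suppose both operations of stream~1 in the push-pull network last exactly $1/\lambda_1$, and let both servers work on that stream whenever $x_1>0$. Starting from $x_1=1$ and equal residual times, the servers always finish together. The motion is periodic, and a uniform phase makes it stationary.

The argument says nothing about the stabilizability of critical odd rings, a question raised in \cite{NRS}. As shown in Section~3.1, no non-zero linear function has zero drift under all of their actions.

\end{document}
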